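# Deep double logistic regression for biased positive-unlabeled data: identifiability and the price of depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labelling depends on the features, positive-unlabelled data reveal only the product of the posterior probability and the propensity score. The two factors are known to be identifiable if both have linear logits. We let both logits be sigmoid neural networks. We show that the factors remain identifiable up to an interchange, over all depths and widths at once. Joint maximum likelihood attains the local minimax rate in every fixed architecture with bounded weights, and our main result shows that this rate is governed by depth. If the fitted networks have the true depth and the two factors differ, the rate is $n^{-1/2}$, however wide the networks are. One superfluous layer makes it exactly $n^{-1/4}$ for every sufficiently large width, under a mild independence condition. With two superfluous layers of width $m$ it is no better than $n^{-3/(2\sqrt m)}$. These losses do not occur with fully labelled data. A penalised choice of depth restores the rate $n^{-1/2}$ pointwise.

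## 1 Introduction

In positive-unlabelled (PU) data, some positive examples carry a label, and the remaining positives are mixed with all the negatives. Disease registries and surveys on sensitive behaviour are typical sources [2]. The goal is to estimate the posterior probability $y(x)$ of the positive class. Much of the literature follows [8] in assuming that the propensity score $e(x)$, the probability that a positive example is labelled, is constant. This is the Selected Completely at Random (SCAR) assumption.

SCAR is often implausible, since clear or severe cases are the most likely to be recorded. Without it, the data determine only the product $y(x)e(x)$. Furmańczyk, Mielniczuk, Rejchel and Teisseyre [10] showed that this product determines its factors, up to an interchange, when both are logistic with linear predictors. They called this the double logistic model and left neural networks to future research. Fitting one network for each factor has been proposed in practice [12]. There is a natural objection to doing so: networks approximate all continuous functions, and a product of two continuous functions does not determine them.

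This paper describes what such a fit can recover. Firstly, we prove that the double logistic model is identifiable over all sigmoid networks. We need no anchor points, no exclusion restriction, no knowledge of the class prior and no genericity condition on the weights. Secondly, we prove that joint maximum likelihood (ML) is rate-optimal. Thirdly, we show that the optimal rate has three regimes, according to whether the fitted depth exceeds the true one by zero, one, or at least two layers. In the first two regimes we find the rate exactly, and its exponent does not depend on the width.

Section 2 defines the model and Section 3 states the main results. Section 4 applies them to two estimation methods. Section 5 discusses related work and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Background

Let $X\in\mathbb R^p$ be the feature vector, $Y\in\{0,1\}$ the class and $S\in\{0,1\}$ the label indicator, with $S\le Y$. We observe an iid sample $(X_i,S_i)$, $i=1,\dots,n$. Put $y(x)=P(Y=1\mid x)$ and $e(x)=P(S=1\mid Y=1,x)$. With $\sigma(t)=1/(1+\exp(-t))$, the model is
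$$
s(x):=P(S=1\mid x)=y(x)e(x),\qquad y=\sigma(f),\quad e=\sigma(g),\tag{1}
$$
where $f$ and $g$ are networks.

Each hidden unit of a *network* returns $\sigma(h)$. Its pre-activation $h$ is an affine function of $x$ and of the units in all earlier layers. The output is an affine function of $x$ and of all hidden units. Thus skip connections are allowed; networks without them are treated in Section 4.1. The functions computed with $L$ hidden layers of any finite width form a vector space $\mathcal N_L$:
$$
\mathcal N_{-1}=\{\text{constants}\},\qquad \mathcal N_0=\{\text{affine functions}\},\qquad \mathcal N_{L+1}=\mathcal N_L+\operatorname{span}\{\sigma(h):h\in\mathcal N_L\}\quad(L\ge0).
$$
The activation $\tanh$ gives the same spaces.

We assume that $f$ and $g$ are not both constant. The *true depth* $L^*\ge0$ is the least $L$ with $f,g\in\mathcal N_L$. The model of [10] is the case $L^*=0$. Fix $m_0\ge1$ and $B_0$ such that each of $f,g$ is computed by $L^*$ hidden layers of $m_0$ units, with weights and biases in $[-B_0,B_0]$.

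We also assume that $X$ takes values in a cube $I$ and that its law is not singular with respect to Lebesgue measure. Write $\|\cdot\|$ for the $L^2(P_X)$ norm. Then $\|\varphi\|>0$ for every real analytic $\varphi\not\equiv0$ on $\mathbb R^p$.

The *fitted model* consists of two networks $f_w,g_w$, each with $L\ge L^*$ hidden layers of $m\ge m_0$ units. Their weights and biases form a vector $w\in\mathcal W=[-B,B]^N$, where $B>B_0$. Define $y_w,e_w,s_w$ as in (1), and let $w^*\in\mathcal W$ represent $(f,g)$. Constants below may depend on $f$, $g$, $P_X$, $I$, $L$, $m$ and $B$, but not on $n$.

## 3 Joint estimation of posterior probability and propensity score by networks

We begin with identifiability.

**Theorem 1.** *Let $f,g,\tilde f,\tilde g$ be networks of any depths and widths, with $f,g$ not both constant. If $\sigma(f)\sigma(g)=\sigma(\tilde f)\sigma(\tilde g)$ on a set of positive Lebesgue measure, then $(\tilde f,\tilde g)=(f,g)$ or $(\tilde f,\tilde g)=(g,f)$.*

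Two constants must be excluded, even in the linear model. As in [10], resolving the interchange needs side information, such as which of $Ey(X)$ and $Ee(X)$ is larger.

The activation matters. For softplus, $\zeta(t)=\log(1+\exp t)$, put
$$
h_1\star h_2=h_1+h_2-\zeta(h_1)-\zeta(h_2-\zeta(h_1)).
$$
Then $\sigma(h_1\star h_2)=\sigma(h_1)\sigma(h_2)$. The pairs $(h_1\star h_2,h_3)$ and $(h_1,h_2\star h_3)$ therefore give the same $s$, so softplus networks are not identifiable.

The algebraic fact behind our results is that the exponential of a network lies outside the field generated by networks of the same depth. Let $K_L$ be the field generated over $\mathbb R$ by $x_1,\dots,x_p$ and all $\exp(h)$ with $h\in\mathcal N_{L-1}$. Note that $\mathcal N_L\subset K_L$.

**Lemma 1.** *Let $L\ge0$.*

*(a) If $h_1,\dots,h_k\in\mathcal N_L$ lie in distinct cosets of $\mathcal N_{L-1}$, then $\exp(h_1),\dots,\exp(h_k)$ are linearly independent over $K_L$.*

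*(b) Let $\chi:\mathcal N_L\to\mathbb R$ be additive and vanish on $\mathcal N_{L-1}$. Then some automorphism of $K_{L+1}$ fixes $K_L$ pointwise and maps $\sigma(h)$ to $\sigma(h+\chi(h))$ for every $h\in\mathcal N_L$.*

We now turn to estimation. The joint ML estimator $\hat w_n$ is any measurable maximiser over $\mathcal W$ of
$$
Q_n(w)=\frac1n\sum_{i=1}^n\big[S_i\log s_w(X_i)+(1-S_i)\log(1-s_w(X_i))\big].
$$
We measure the error in the two functions, up to their interchange:
$$
\Delta(w,w')^2=\min\big\{\|y_w-y_{w'}\|^2+\|e_w-e_{w'}\|^2,\ \|y_w-e_{w'}\|^2+\|e_w-y_{w'}\|^2\big\}.
$$
The same formula defines $\Delta$ for arbitrary pairs of functions. Let $\mathcal W_n=\{w\in\mathcal W:\|s_w-s\|\le n^{-1/2}\}$. The modulus of continuity and the local minimax risk are
$$
\Omega(\varepsilon)=\max\{\Delta(w,w^*):w\in\mathcal W,\ \|s_w-s\|\le\varepsilon\},\qquad R_n=\inf_{T_n}\ \sup_{w\in\mathcal W_n}E_w\,\Delta(T_n,w).
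$$
The infimum is over all estimators of the pair $(y,e)$.

**Theorem 2** (Optimality of joint ML). *There is a rational $\kappa\in(0,1]$ such that $\Omega(\varepsilon)\asymp\varepsilon^\kappa$ as $\varepsilon\to0$, and*
$$
c\,n^{-\kappa/2}\le R_n\le\sup_{w\in\mathcal W_n}E_w\,\Delta(\hat w_n,w)\le C\,n^{-\kappa/2}
$$
*for some $c,C>0$ and all $n$.*

Our main result concerns the value of $\kappa$. One part uses the condition
$$
af+bg\notin\mathcal N_{L^*-1}\quad\text{for all integers }(a,b)\ne(0,0).\tag{2}
$$
In the linear model, (2) says that both slope vectors are nonzero and neither is a rational multiple of the other.

**Theorem 3** (The price of depth). *In parts (ii)–(iv) assume $m\ge2m_0$.*

*(i) Let $L=L^*$. Then $\kappa=1$ if $f\ne g$, and $\kappa=1/2$ if $f=g$.*

*(ii) If $L\ge L^*+1$, then $\kappa\le1/2$. If $L=L^*+1$ and (2) holds, then $\kappa=1/2$.*

*(iii) If $L\ge L^*+2$, then $\kappa\le3/\sqrt m$.*

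*(iv) If $L\ge L^*+1$ and SCAR holds, that is, $g$ is constant, then $\kappa\le1/(m+1)$.*

Thus, for $m\ge 2m_0$, the local minimax rate is $n^{-1/2}$ if and only if $L=L^*$ and $y\ne e$. Parts (i) and (ii) allow any number of redundant units, so they cover singular Fisher information matrices and nonidentifiable weights. Part (iv) shows that (2) cannot simply be omitted.

The loss is caused by the missing labels. Inequality (5) in the Appendix shows that $s$ is estimated at the rate $n^{-1/2}$ at every depth. If $Y$ were observed, the same argument would give this rate for $y$.

It is easy to see why one extra layer does harm. It allows the perturbation
$$
\tilde f=f+t\,\sigma(-g),\qquad \tilde g=g-t\,\sigma(-f).\tag{3}
$$
Since $(\log\sigma)'(u)=\sigma(-u)$, this changes $y$ and $e$ by order $t$, but changes their product only by $O(t^2)$. The substance of (i) and (ii) lies in the converse statements. At the true depth, with $f\ne g$, no first-order cancellation is possible. With one extra layer, under (2), no cancellation extends to the second order.

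## 4 Algorithms

### 4.1 JOINT method with multilayer perceptrons

A multilayer perceptron is a network without skip connections. Perceptrons with $L$ hidden layers form the space $\mathcal P_L$, where $\mathcal P_0=\mathcal N_0$ and $\mathcal P_{L+1}=\mathbb R+\operatorname{span}\{\sigma(h):h\in\mathcal P_L\}$. Their true depth can be read from the architecture.

**Lemma 2.** *$\mathcal P_L\cap\mathcal N_{L-1}$ contains only constants.*

*Proof.* This is clear for $L=0$. Assume it for $L$, and let $\varphi=c+\sum_jc_j\sigma(h_j)\in\mathcal N_L$ with $h_j\in\mathcal P_L$. Fix $x,x'$. The functional $h\mapsto h(x')-h(x)$ on $\mathcal P_L$ vanishes on $\mathcal P_L\cap\mathcal N_{L-1}$. It therefore extends to a linear functional $\chi$ on $\mathcal N_L$ that vanishes on $\mathcal N_{L-1}$. The automorphism of Lemma 1(b) fixes $\varphi\in K_L$. Hence
$$
\varphi(x)=c+\sum_jc_j\sigma\big(h_j(x)+\chi(h_j)\big)=\varphi(x').\qquad\square
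$$

**Corollary 1.** *Let $f,g\in\mathcal P_L$ be distinct and not both constant. Maximise $Q_n$ over pairs of perceptrons with $L$ hidden layers, with any fixed widths and weight bound that accommodate $f$ and $g$. Then the maximiser satisfies $E\,\Delta(\hat w_n,w^*)=O(n^{-1/2})$.*

*Proof.* Lemma 2 gives $L^*=L$. The perceptrons form a closed subset of some $\mathcal W$, for which $\kappa=1$. The proof of the upper bound in Theorem 2 uses only $\hat w_n\in\mathcal W$ and $Q_n(\hat w_n)\ge Q_n(w^*)$. $\square$

By Lemma 2, condition (2) holds for $f,g\in\mathcal P_{L^*}$ unless a nontrivial integer combination of $f$ and $g$ is constant.

### 4.2 JOINT method with selected depth

With skip connections the models are nested, and Theorem 3 argues against simply fitting the deepest one. Fix $L_{\max}\ge L^*$. Let $\hat w_{n,L}$ be the joint ML estimator at depth $L$, and put
$$
\hat L\in\arg\max_{0\le L\le L_{\max}}\Big\{Q_n(\hat w_{n,L})-\frac{L\log n}{n}\Big\}.
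$$

**Theorem 4.** *We have $P(\hat L=L^*)\to1$. If $f\ne g$, then $\hat w_{n,\hat L}$ estimates $(y,e)$, up to an interchange, with error $O_P(n^{-1/2})$ in the supremum norm on $I$.*

This statement concerns a fixed truth. Like other results on consistent model selection, it is not uniform over deeper models close to that truth.

Theorem 4 also yields a test of SCAR, a problem raised in [10] and studied in [20]. Suppose $y$ is not constant. Reject SCAR when both fitted probabilities have oscillation on $I$ greater than $n^{-1/2}\log n$. Under SCAR, Theorem 4 shows that the rejection probability tends to zero. Under a fixed alternative it tends to one, by consistency. The test does not use the class prior.

## 5 The related results

The closest result is Theorem 1 of [10], which is our Theorem 1 for four affine functions. That paper also proves consistency of a sequence of local likelihood maximisers. Excess-risk bounds for the linear model are given in [18]. For a related model with two linear exponential tilts, [16] proves identifiability and asymptotic normality.

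Other approaches use additional information. The propensity score is taken as known in [5] and depends on fewer features in [3]. In [11] it is identified through separability of the classes or a prescribed relation to $y$. The recent paper [15] proves identifiability and rates for a model fitted by ReLU networks, assuming SCAR and a block additive density ratio.

The papers [9, 22] ask whether the output of one sigmoid network determines its weights. Our question is whether the product of two outputs determines the two functions, whatever their weights.

Several ingredients are classical. Lemma 1 follows from Ax's theorem [1] and is a form of Risch's structure theorem [19]. Theorem 2 combines the modulus of continuity approach of [6] with real analytic geometry, in the spirit of singular learning theory [23]. The rate $n^{-1/4}$, and its deterioration with overfitting, have analogues for the mixing distribution of a finite mixture [4, 14]. There the loss comes from extra components. Here extra units do not affect the exponent at the true depth, and the loss comes from extra layers.

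## 6 Conclusions

The double logistic model remains identifiable when its linear predictors are replaced by arbitrary sigmoid networks, and joint ML is rate-optimal. When the two factors differ, well-specified perceptrons of a common depth always achieve the rate $n^{-1/2}$. With skip connections, depth should be selected from the data, because one superfluous layer at least halves the local minimax exponent.

The results are asymptotic, assume a well-specified model and concern global maximisers of a nonconcave likelihood. Their constants are not explicit and depend on the architecture. Identification rests on functional form, so the cautions of [13] about misspecification still apply. The exact exponents in Theorem 3(iii) and (iv), and rates for ReLU networks, are not determined here.

## Appendix: proofs

### A.1 Proof of Lemma 1

We use the following case of Ax's theorem [1, Theorem 3]. *If real analytic functions $\varphi_1,\dots,\varphi_M$ on $\mathbb R^p$ are linearly independent over $\mathbb Q$ modulo constants, then*
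$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(\varphi_1,\dots,\varphi_M,\exp\varphi_1,\dots,\exp\varphi_M)\ge M+\operatorname{rank}(\partial\varphi_i/\partial x_j).
$$

Let $\eta_1,\dots,\eta_r\in\mathcal N_L$ be linearly independent over $\mathbb Q$ modulo $\mathcal N_{L-1}$. We claim that their exponentials are algebraically independent over $K_L$.

A polynomial relation would have finitely many coefficients. Choose a finite set $\mathcal H\subset\mathcal N_{L-1}$ such that the field $K'=\mathbb R(x,\exp h:h\in\mathcal H)$ contains these coefficients, the $\eta_i$, and $\mathcal H$ itself. To obtain it, take the exponents occurring in the coefficients. Then add all pre-activations in networks with at most $L$ hidden layers computing these exponents and the $\eta_i$.

Let $k_1,\dots,k_q$ be a maximal subset of $\mathcal H$ independent over $\mathbb Q$ modulo constants. Then $\operatorname{trdeg}_{\mathbb R}K'\le p+q$. For all but countably many real $\lambda$, the family
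$$
k_1,\dots,k_q,\quad\eta_1,\dots,\eta_r,\quad\lambda x_1,\dots,\lambda x_p
$$
is independent over $\mathbb Q$ modulo constants. It lies in $K'$ and its Jacobian has rank $p$. By Ax's theorem, adjoining the $r+p$ elements $\exp\eta_i$ and $\exp(\lambda x_j)$ to $K'$ gives transcendence degree at least $q+r+2p$. These elements are therefore algebraically independent over $K'$, which proves the claim.

(a) The cosets of $h_1,\dots,h_k$ generate a finitely generated torsion-free abelian group. Let $\eta_1,\dots,\eta_r$ represent a basis of it. Each $\exp(h_j)$ is a nonzero element of $K_L$ times a Laurent monomial in the $\exp\eta_i$. These monomials are distinct, so the claim gives (a).

(b) By (a), the ring $\sum_{h\in\mathcal N_L}K_L\exp(h)$ is a direct sum with one summand for each coset of $\mathcal N_{L-1}$. Multiplying the summand of $h$ by $\exp\chi(h)$ defines a ring automorphism that fixes $K_L$. It extends to the field of fractions, which is $K_{L+1}$. $\square$

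### A.2 Proof of Theorem 1

We first show that the exponentials of distinct networks vanishing at $0$ are linearly independent over $\mathbb R$. Otherwise, take a shortest relation and divide it by one of its exponentials, so that one exponent is $0$. Let $L\ge0$ be least with all exponents in $\mathcal N_L$. They occupy at least two cosets of $\mathcal N_{L-1}$. By Lemma 1(a), the terms in each coset sum to zero, which contradicts minimality.

By analyticity, the two products in the theorem agree on $\mathbb R^p$. Write $f_0=f-f(0)$, $g_0=g-g(0)$, $a=\exp(-f(0))$ and $b=\exp(-g(0))$. Then
$$
1/s-1=a\exp(-f_0)+b\exp(-g_0)+ab\exp(-f_0-g_0).\tag{4}
$$
All coefficients are positive. Hence $s$ determines the set $Z=\{f_0,g_0,f_0+g_0\}$ and the total coefficient of each of its elements. We have $|Z|=1$ only if $f_0=g_0=0$, which is excluded. Three cases remain.

- If $|Z|=3$, its elements sum to $2(f_0+g_0)$. This identifies $f_0+g_0$. The other two elements and their coefficients give $(f_0,a)$ and $(g_0,b)$ up to order.
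- If $|Z|=2$ and $0\notin Z$, then $f_0=g_0$ and the elements sum to $3f_0$. The coefficients $a+b$ and $ab$ determine $\{a,b\}$.
- If $|Z|=2$ and $0\in Z$, then, up to order, $g_0=0$. The coefficient of $0$ is $b$, and that of $f_0$ is $a(1+b)$.

In each case $s$ determines the unordered pair $\{f,g\}$. $\square$

### A.3 Reduction to analytic arcs

We use two results of real analytic geometry.

*Curve selection* [17]. If a set is defined by finitely many real analytic inequalities and $z$ belongs to its closure, there is an analytic arc $z(t)$ with $z(0)=z$ that lies in the set for small $t>0$.

*Rational growth* [7]. Consider a function of one variable defined by a first-order formula involving polynomials and analytic functions restricted to compact cubes. Near $0+$ it is either identically zero or asymptotic to $c\varepsilon^\kappa$, with $c\ne0$ and $\kappa$ rational.

Let $H$ be the $L^2$ Sobolev space of order $p$ on $I$. It is a Hilbert space, and $\sup_I|\varphi|\le C\|\varphi\|_H$.

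**Lemma 3.** *(a) Let $F,G\ge0$ be analytic on $\mathbb R^N$. If $F(w(t))=O(G(w(t)))$ as $t\to0+$ along every analytic arc, then $F\le CG$ on $\mathcal W$.*

*(b) If $\varphi_w(x)$ is analytic in $(w,x)\in\mathbb R^N\times\mathbb R^p$, then $\|\varphi_w\|_H\le C\|\varphi_w\|$ on $\mathcal W$.*

*Proof.* (a) Otherwise, by compactness, some $(w_0,0)$ lies in the closure of $\{(w,\tau):\tau>0,\ G(w)<\tau F(w)\}$. Curve selection gives an arc along which $F>0$ and $G/F\to0$, a contradiction.

(b) Both squared norms are analytic in $w$. Along an arc, either $\varphi_{w(t)}\equiv0$, or $\varphi_{w(t)}=t^k\psi+O(t^{k+1})$ in both norms, with $\psi\not\equiv0$ analytic. Since $\|\psi\|>0$, part (a) applies. $\square$

### A.4 Proof of Theorem 2

The following functions are analytic in $w$:
$$
G=\|s_w-s\|^2,\qquad D_1=\|y_w-y\|^2+\|e_w-e\|^2,\qquad D_2=\|y_w-e\|^2+\|e_w-y\|^2.
$$
We have $\Delta(w,w^*)^2=\min(D_1,D_2)$, so rational growth applies to $\Omega$. Theorem 1 and compactness give $\Omega(\varepsilon)\to0$.

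If $f=g$, then $D_1=D_2$. If $f\ne g$, then $\max(D_1,D_2)$ is bounded away from zero. In either case, $\Delta(w,w^*)^2=D_1$ whenever $D_1$ is small. Moving the output bias of $f$ now shows that $\Omega(\varepsilon)\ge c\varepsilon$ for small $\varepsilon$. Thus $\Omega(\varepsilon)\asymp\varepsilon^\kappa$ for a rational $\kappa\in(0,1]$. Since $\Delta$ is bounded, $\Delta(w,w^*)\le C\|s_w-s\|^\kappa$ on all of $\mathcal W$.

*Upper bound.* Let the data be generated by $w'\in\mathcal W_n$. Put $a_w=\log(s_w/s)$ and $b_w=\log((1-s_w)/(1-s))$. On $I$, all $s_w$ are uniformly bounded away from $0$ and $1$. Lemma 3(b) gives
$$
\|a_w\|_H+\|b_w\|_H\le C\|s_w-s\|.
$$
The difference $Q_n(w)-Q_n(w^*)$ is the sample mean of $Sa_w(X)+(1-S)b_w(X)$. By Pinsker's inequality, its expectation under $w^*$ is at most $-2\|s_w-s\|^2$. Passing to $w'$ adds
$$
E\big[(s_{w'}-s)(a_w-b_w)\big]\le Cn^{-1/2}\|s_w-s\|.
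$$

Let $k_x\in H$ represent evaluation at $x$. The centred sample mean equals $\langle a_w,V_1\rangle_H+\langle b_w,V_0\rangle_H$, where $V_1,V_0$ are the centred sample means of $Sk_X$ and $(1-S)k_X$. Since $\|k_x\|_H$ is bounded, $E\|V_j\|_H^2\le C/n$. With $Z_n=\|V_0\|_H+\|V_1\|_H+n^{-1/2}$, we obtain for all $w\in\mathcal W$
$$
Q_n(w)-Q_n(w^*)\le-2\|s_w-s\|^2+CZ_n\|s_w-s\|,\qquad E_{w'}Z_n^2\le C/n.\tag{5}
$$
As $Q_n(\hat w_n)\ge Q_n(w^*)$, it follows that $\|s_{\hat w_n}-s\|\le CZ_n$. The triangle inequality for $\Delta$ and Jensen's inequality give
$$
E_{w'}\Delta(\hat w_n,w')\le C\,E_{w'}Z_n^\kappa+\Omega(n^{-1/2})\le Cn^{-\kappa/2}.
$$

*Lower bound.* Take $w'\in\mathcal W_n$ with $\Delta(w',w^*)=\Omega(n^{-1/2})$. The Kullback–Leibler divergence between the two laws of the sample is at most
$$
nE\frac{(s_{w'}-s)^2}{s(1-s)}\le C.
$$
Every test between them has maximal error probability at least $\exp(-C)/4$ [21, Theorem 2.2]. Hence $R_n\ge\exp(-C)\,\Omega(n^{-1/2})/8$. $\square$

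### A.5 Proof of Theorem 3: lower bounds on $\kappa$

We need a lemma on functions of $\xi\in\mathbb R^2$. A *ridge sum* is a finite sum of terms $\psi(\omega^T\xi)$, where $\omega\in\mathbb R^2$ and $\psi$ is smooth with finite limits at $\pm\infty$. Write $z_i=1+\exp\xi_i$.

**Lemma 4.** *Suppose that ridge sums $U,V$ and a constant $\gamma$ satisfy*
$$
z_2U+z_1V=\gamma\Big(\frac1{z_1}+\frac1{z_2}-\frac2{z_1z_2}\Big)\quad\text{on }\mathbb R^2.\tag{6}
$$
*Then $\gamma=0$, $U=c/z_2$ and $V=-c/z_1$ for some constant $c$.*

*Proof.* Fix $d\in\mathbb R^2$ with $d_1>0$ and $d_2\ne0$. Let $U_d,V_d$ collect the terms with $\omega\ne0$ and $\omega^Td=0$. As $t\to+\infty$ or $t\to-\infty$, the value $U(\xi+td)$ tends to $U_d(\xi)$ plus a constant, and likewise for $V$. The right side of (6) tends to a constant. The left side is $(U+V)+U\exp\xi_2+V\exp\xi_1$.

If $d_2<0$, divide by the dominant exponential. The limit $t\to+\infty$ shows that $V_d$ is constant, and $t\to-\infty$ shows that $U_d$ is constant.

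If $d_2>0$, the limit $t\to-\infty$ shows that $U_d+V_d$ is constant. When $d_1\ne d_2$, the limit $t\to+\infty$ shows that one of them is constant, so both are. When $d_1=d_2$, that limit gives
$$
(\exp\xi_2-\exp\xi_1)(U_d+c_1)=c_2\exp\xi_1
$$
for some constants $c_1,c_2$. Taking $\xi_1=\xi_2$ gives $c_2=0$. Again $U_d$ and $V_d$ are constant.

Only the coordinate directions remain. Thus $U=U_1(z_1)+U_2(z_2)$ and $V=V_1(z_1)+V_2(z_2)$, with bounded smooth functions on $(1,\infty)$. Applying $\partial^2/\partial z_1\partial z_2$ to (6) gives
$$
U_1'(z_1)+V_2'(z_2)=-2\gamma/(z_1z_2)^2.
$$
Applying it again gives $\gamma=0$. Then $U_1'=-V_2'$ is a constant, which is zero by boundedness. So $z_2U$ depends only on $z_2$, and $z_1V$ only on $z_1$. Their sum is zero, so both are constant. $\square$

*Taylor coefficients along an arc.* Let $w(t)$ be any analytic arc in $\mathbb R^N$. For $L\ge1$, every Taylor coefficient in $t$ of $f_{w(t)}$ or $g_{w(t)}$ is a finite sum
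$$
\sum_ja_j\,\sigma(h_j)^{n_j},\qquad h_j\in\mathcal N_{L-1},\quad n_j\in\{0,1,2,\dots\},\quad a_j\in K_{L-1}\text{ analytic on }\mathbb R^p.\tag{7}
$$
In particular, it belongs to $K_L$; for $L=0$ it is affine and belongs to $K_0$. This follows by induction on the layers. Indeed, since $\sigma'=\sigma(1-\sigma)$, each Taylor coefficient of $\sigma(h_t)$ is a polynomial in $\sigma(h_0)$ and the Taylor coefficients of $h_t$.

For Lemma 3(a), only arcs with $G(w(0))=0$ matter. By Theorem 1, we may interchange the two networks so that $(f_{w(0)},g_{w(0)})=(f,g)$. Arcs along which both functions stay fixed are trivial. For any other arc, write
$$
f_{w(t)}=f+\sum_{j\ge k}t^ju_j,\qquad g_{w(t)}=g+\sum_{j\ge k}t^jv_j,
$$
with $k\ge1$ and $(u,v):=(u_k,v_k)\not\equiv(0,0)$. Then $D_1(w(t))\asymp t^{2k}$.

Put $\bar y=1-y$ and $\bar e=1-e$. The coefficients of $t^k$ and $t^{2k}$ in $\log s_{w(t)}-\log s$ vanish precisely when, respectively,
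$$
\bar y\,u+\bar e\,v=0,\tag{8}
$$
$$
\bar y\,u_{2k}+\bar e\,v_{2k}=\tfrac12\big(y\bar y\,u^2+e\bar e\,v^2\big).\tag{9}
$$
If the identity (8) fails, then $G(w(t))\ge ct^{2k}$ for small $t$. If at least one of (8) and (9) fails, then $G(w(t))\ge ct^{4k}$.

*Case $L=L^*$, $f\ne g$.* Equation (8) is equivalent to
$$
(u+v)+u\exp g+v\exp f=0,
$$
with coefficients in $K_L$. The functions $0,f,g$ do not all lie in one coset of $\mathcal N_{L-1}$, so one of them is alone in its coset. By Lemma 1(a), one of $u$, $v$, $u+v$ is zero. If $u=0$ or $v=0$, then (8) makes both zero. If $u+v=0$, then $u(\exp g-\exp f)=0$, and again both are zero.

Thus (8) fails. Lemma 3(a) gives $D_1D_2\le CG$ on $\mathcal W$. Since $\max(D_1,D_2)$ is bounded below, $\Delta(w,w^*)^2\le CG$, and so $\kappa=1$.

*Case $L=L^*$, $f=g$.* If (8) and (9) both hold, then $v=-u\not\equiv0$ and $y=(u_{2k}+v_{2k})/u^2\in K_L$. Hence $\exp f\in K_L$, contrary to Lemma 1(a). Lemma 3(a) gives $D_1^2\le CG$, so $\kappa\ge1/2$.

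*Case $L=L^*+1$ with (2).* Suppose (8) and (9) both hold. By (2), there are $\mathbb Q$-linear maps $\chi_1,\chi_2:\mathcal N_{L^*}\to\mathbb R$ that vanish on $\mathcal N_{L^*-1}$ and satisfy
$$
\chi_1(f)=\chi_2(g)=1,\qquad\chi_1(g)=\chi_2(f)=0.
$$
Fix $x$ with $(u(x),v(x))\ne(0,0)$. For $\xi\in\mathbb R^2$ put
$$
\chi_\xi=(\xi_1-f(x))\chi_1+(\xi_2-g(x))\chi_2.
$$
Apply the automorphism of Lemma 1(b), at level $L^*$ and with $\chi_\xi$, to (8) and (9). Then evaluate at $x$.

This replaces $y,e$ by $\sigma(\xi_1),\sigma(\xi_2)$. It replaces a function of the form (7) by
$$
\sum_ja_j(x)\,\sigma\big(h_j(x)+\chi_\xi(h_j)\big)^{n_j}.
$$
That is a ridge sum, because $\chi_\xi(h_j)$ is affine in $\xi$. Let $U,V,\tilde U,\tilde V$ be the ridge sums obtained from $u,v,u_{2k},v_{2k}$.

Equation (8) becomes $z_2U+z_1V=0$. By Lemma 4, $U=c/z_2$ and $V=-c/z_1$. At $\xi=(f(x),g(x))$ we have $(U,V)=(u(x),v(x))$, so $c\ne0$. Equation (9) now becomes
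$$
z_2\tilde U+z_1\tilde V=\frac{c^2}{2}\cdot\frac{z_1+z_2-2}{z_1z_2}.
$$
This is (6) with $\gamma=c^2/2\ne0$, contradicting Lemma 4.

Lemma 3(a) therefore gives $(D_1D_2)^2\le CG$. Condition (2) implies $f\ne g$, so $\Delta(w,w^*)^4\le CG$ and $\kappa\ge1/2$.

### A.6 Proof of Theorem 3: upper bounds on $\kappa$

If a family in $\mathcal W$ has $D_1^{1/2}\asymp t^a$ and $\|s_w-s\|=O(t^\lambda)$ as $t\to0+$, with $a,\lambda>0$, then $\kappa\le a/\lambda$. For $f=g$, the pair $(f+t,f-t)$ gives $\kappa\le1/2$. This completes (i).

Now let $m\ge2m_0$. Each fitted network can then hold the hidden units of both $f$ and $g$ in its first $L^*$ layers. If $L\ge L^*+1$, the pair (3) belongs to the model for small $t$ and gives $\kappa\le1/2$. This completes (ii).

For the remaining parts, define for small $\eta$
$$
u_\eta=\log(1+\eta\bar y\bar e)-\log(1-\eta y\bar e),\qquad v_\eta=-\log(1+\eta\bar y).
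$$
A direct calculation gives
$$
\sigma(f+u_\eta)=y(1+\eta\bar y\bar e),\qquad\sigma(g+v_\eta)=\frac{e}{1+\eta\bar y\bar e}.\tag{10}
$$
Both factors move by order $\eta$, while their product remains exactly $s$. We approximate $u_\eta$ and $v_\eta$ within the model, uniformly on $I$. The construction is the same for both, so we describe it for $u_\eta$.

*Part (iii).* The bound is trivial for $m<6$. Otherwise, let $J\ge1$ be the largest integer with $(J+1)(2J+1)\le m$. Then $m<(J+2)(2J+3)\le(2J+2)^2$.

The coefficient of $\eta^k$ in $u_\eta$ is a polynomial in $(y,e)$ of degree at most $2k$. Put $\eta=t^3$ and keep the terms with $1\le k\le J$. Since $3k-1\ge2k$,
$$
u_\eta=t\,\Pi_t(ty,te)+O(t^{3J+3}),
$$
where $\Pi_t$ is a polynomial of degree at most $2J$ whose coefficients stay bounded as $t\to0$.

Choose $b\in(-B,B)$ with $\sigma^{(i)}(b)\ne0$ for $0\le i\le2J$. Let $\omega$ range over the $(J+1)(2J+1)$ pairs of nonnegative integers with $\omega_1+\omega_2\le2J$. Polynomial interpolation of degree $2J$ on this triangular grid is unique, so the matrix $(\omega^\alpha)_{\omega,\,|\alpha|\le2J}$ is invertible.

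The Taylor polynomial of degree $2J$ of $\theta\mapsto\sigma(b+\omega^T\theta)$ has coefficients $\sigma^{(|\alpha|)}(b)\,\omega^\alpha/\alpha!$. These Taylor polynomials therefore form a basis of the bivariate polynomials of degree at most $2J$. Expanding $\Pi_t$ in this basis gives bounded $c_\omega(t)$ with
$$
u_\eta=\sum_\omega t\,c_\omega(t)\,\sigma(b+t\omega_1y+t\omega_2e)+O(t^{2J+2}).
$$

The sum uses the two units $y,e$ in layer $L^*+1$ and at most $m$ units in layer $L^*+2$. For small $t$, all its weights lie in $[-B,B]$. By (10), the resulting pair has $D_1^{1/2}\asymp t^3$ and $\|s_w-s\|=O(t^{2J+2})$. Hence $\kappa\le3/(2J+2)\le3/\sqrt m$.

*Part (iv).* Now $e$ is constant, so the coefficient of $\eta^k$ is a polynomial in $y$ of degree at most $k$. The derivative $\sigma^{(i)}$ is a polynomial in $\sigma$ of exact degree $i+1$. That coefficient is therefore a linear combination of $1,\sigma(f),\dots,\sigma^{(k-1)}(f)$. Taking $\eta=t$ gives
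$$
u_\eta=t\,a(t)+t\sum_{i=0}^{m-1}a_i(t)\,t^i\sigma^{(i)}(f)+O(t^{m+1}),
$$
with bounded $a(t)$ and $a_i(t)$. By Taylor's formula and invertibility of the Vandermonde matrix $(j^i)_{0\le i,j<m}$, there are bounded $c_j(t)$ with
$$
u_\eta=t\,a(t)+t\sum_{j=0}^{m-1}c_j(t)\,\sigma(f+jt)+O(t^{m+1}).
$$
This uses $m$ units in layer $L^*+1$, with admissible weights for small $t$. We obtain $D_1^{1/2}\asymp t$ and $\|s_w-s\|=O(t^{m+1})$. Hence $\kappa\le1/(m+1)$. $\square$

### A.7 Proof of Theorem 4

Regard each model as a closed subset of the model of depth $L_{\max}$, and apply (5) there.

For $L\ge L^*$, maximising the right side of (5) gives
$$
0\le Q_n(\hat w_{n,L})-Q_n(w^*)\le CZ_n^2=O_P(1/n).
$$
The penalty therefore excludes every $L>L^*$ with probability tending to one.

For $L<L^*$, Theorem 1 and compactness give $\|s_w-s\|\ge c>0$ throughout the model. By (5), $Q_n(\hat w_{n,L})\le Q_n(w^*)-c^2$ with probability tending to one. Hence $P(\hat L=L^*)\to1$.

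If $f\ne g$, Theorems 2 and 3(i) give the rate $n^{-1/2}$ in $\Delta$. Lemma 3(b), applied to $y_w-y$, $e_w-e$, $y_w-e$ and $e_w-y$, converts it to the supremum norm. $\square$

## References

[1] J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268, 1971.

[2] J. Bekker and J. Davis. Learning from positive and unlabeled data: a survey. *Machine Learning* 109, 2020.

[3] J. Bekker, P. Robberechts and J. Davis. Beyond the selected completely at random assumption for learning from positive and unlabeled data. *ECML PKDD*, 2019.

[4] J. Chen. Optimal rate of convergence for finite mixture models. *Annals of Statistics* 23, 1995.

[5] O. Coudray, C. Keribin, P. Massart and P. Pamphile. Risk bounds for PU learning under Selected At Random assumption. arXiv:2201.06277.

[6] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics* 19, 1991.

[7] L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the AMS* 15, 189–193, 1986.

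[8] C. Elkan and K. Noto. Learning classifiers from only positive and unlabeled data. *KDD*, 2008.

[9] C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10, 1994.

[10] K. Furmańczyk, J. Mielniczuk, W. Rejchel and P. Teisseyre. Double logistic regression approach to biased positive-unlabeled data. *ECAI*, 2023. arXiv:2209.07787.

[11] W. Gerych, T. Hartvigsen, L. Buquicchio, E. Agu and E. Rundensteiner. Recovering the propensity score from biased positive unlabeled data. *AAAI*, 2022.

[12] C. Gong et al. Instance-dependent positive and unlabeled learning with labeling bias estimation. *IEEE TPAMI* 44, 2022.

[13] T. Hastie and W. Fithian. Inference from presence-only data; the ongoing controversy. *Ecography* 36, 2013.

[14] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46, 2018.

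[15] C. Li, W. Xu and P. Sang. Identifiable learning from positive and unlabeled data via a block additive density ratio model. arXiv:2612.47769.

[16] S. Liu, C.-K. Yeh, X. Zhang, Q. Tian and P. Li. Positive and unlabeled data: model, estimation, inference, and classification. arXiv:2407.09735.

[17] S. Łojasiewicz. *Ensembles semi-analytiques.* IHÉS, 1965.

[18] W. Rejchel, P. Teisseyre and J. Mielniczuk. Joint empirical risk minimization for instance-dependent positive-unlabeled data. arXiv:2312.16557.

[19] R. Risch. Algebraic properties of the elementary functions of analysis. *American Journal of Mathematics* 101, 1979.

[20] P. Teisseyre, K. Furmańczyk and J. Mielniczuk. Verifying the selected completely at random assumption in positive-unlabeled learning. arXiv:2404.00145.

[21] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[22] V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. arXiv:2006.11727.

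[23] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press, 2009.
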